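# Testing Simultaneous Diagonalizability Is Nearly as Hard as Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax rate for testing whether $p$ possibly asymmetric $d\times d$ matrices have a common eigenbasis. With Gaussian errors of variance $1/n$, the smallest detectable Frobenius distance from the null hypothesis is $d^{1+o(1)}/\sqrt n$, uniformly over $2\le p\le d\le n$. For two matrices, this is the order of the estimation error. The lower bound rests on explicit matrices whose commutator is exponentially smaller than their distance to every commuting pair. They show that no fixed power of the commutator controls this distance, and that the commutator-based Wald test misses the parametric rate in every dimension $d\ge4$. Finally, the minimax rate is established for the problem of decoupling two vector autoregressions.

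## 1. Introduction

A common eigenbasis reduces the comparison of several linear systems to a comparison of their eigenvalues. For covariance matrices, this is the common principal component model of Flury (1984). Xu, Düker and Matteson (2021) developed tests for general square matrices, which arise as autoregressive coefficients and transition probabilities. For $M=(M_1,\dots,M_p)$ with $M_i\in\mathbb R^{d\times d}$, their null hypothesis is

$$H_0:\quad M_i=VD_iV^{-1},\quad i=1,\dots,p,\tag{1.1}$$

for an invertible real $V$ and real diagonal $D_i$. Their theory keeps $d$ and $M$ fixed as the sample size $n$ grows. They report that their test with estimated covariance breaks down as $d$ increases, and leave the high-dimensional problem open.

This paper asks how well any test can do. Let $\rho^*$ be the smallest Frobenius distance from $H_0$ that can be detected reliably when every entry is observed with standard error $n^{-1/2}$. Our main result is that, for large $d$ and all $2\le p\le d\le n$,

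$$\frac{d}{\sqrt n\,(\log d)^6}\ \le\ \rho^*\ \le\ C\,\frac{d\sqrt{\min(p,\log d)}}{\sqrt n}.\tag{1.2}$$

A fully specified pair can be tested at distance $\sqrt{d/n}$, while estimating a pair incurs an error of order $d/\sqrt n$. By (1.2), simultaneous diagonalizability lies at the hard end of this range. This is so even though the error covariance is known and every matrix has distinct real eigenvalues.

Under that eigenvalue condition, $H_0$ is equivalent to the quadratic equations $[M_i,M_j]=0$, which are easy to estimate without bias. For covariance matrices, Tsukuda and Matsuura (2020) built a high-dimensional test on these equations. The difficulty for asymmetric matrices is that the equations can hold with extreme accuracy far from all of their solutions.

Whether almost commuting matrices are near commuting ones was asked by Rosenthal (1969). For Hermitian contractions and the normalized Frobenius norm, Glebsky (2010), Filonov and Kachkovskiy (2010), and Bansil and Kachkovskiy (2026) bounded the distance by the commutator to the powers $1/6$, $1/4$ and $1/3$. For general matrices, Choi (1988) gave a negative answer in operator norm, with commutators of order $1/d$. Ioana (2024) gave one in the normalized Frobenius norm when commutation with the adjoint is also required. We show that for ordinary commutation the best exponent tends to zero as $d$ grows, even if the constant may depend on $d$.

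Our proofs draw on several known methods. Commuting multiplication matrices on polynomial spaces are standard in computer algebra (Mourrain, 1999), and our rank argument is in the spirit of Macaulay matrices and the flattenings of Landsberg and Ottaviani (2013). The statistical argument combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with the second moment method for spiked matrices (see Perry et al., 2018).

### 1.1. Applications

Xu et al. use (1.1) to decide whether one change of variables turns several vector autoregressions (VARs) into univariate recursions. We show that detecting a departure of size $\rho$ takes series of length $d^2/\rho^2$, up to logarithmic factors.

Our results also apply in small dimensions. For $d=5$, the dimension of their two-sample simulations, there are alternatives at distance of order $n^{-1/3}$ against which the power of their commutator-based test tends to its level.

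### 1.2. Organization

Section 2 gives the notation and assumptions. Section 3 presents the construction and the lower bounds for two samples. Section 4 gives the matching multi-sample test, and Section 5 compares the result with the symmetric case. Section 6 treats VAR models and Section 7 concludes. The proofs are in Appendix A. They use a generic bound for mixtures, proved in Appendix B.

## 2. Preliminaries

### 2.1. Notation

We write $X'$ for the transpose, without conjugation, and $[X,Y]=XY-YX$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The Frobenius norm of a tuple is given by $\|M\|_F^2=\sum_i\|M_i\|_F^2$, and $\operatorname{dist}$ and $\langle\cdot,\cdot\rangle$ refer to it.

Let $\mathcal S$ be the set of tuples satisfying (1.1), and let $\mathcal C\supset\mathcal S$ be the set of commuting tuples of complex matrices. The $h\times h$ shift $J_h$ maps each standard basis vector to the next and the last to zero. Total variation distance is $\mathrm{TV}$. The positive constants $c$, $C$ and $d_0$ are absolute unless a dependence is indicated.

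### 2.2. Assumptions

We use the Gaussian form of the model of Xu et al.

**Assumption 1.** The observations are $A_i=M_i+n^{-1/2}Z_i$, $i=1,\dots,p$, where all entries of $Z=(Z_1,\dots,Z_p)$ are independent standard normal variables.

**Assumption 2.** Each $M_i$ has $d$ distinct non-zero real eigenvalues, and $\|M_i\|\le1/2$.

Let $\Theta$ be the set of real tuples satisfying Assumption 2. With the infimum taken over all tests $\psi$, define

$$\mathcal R(\rho)=\inf_\psi\Big\{\sup_{M\in\Theta\cap\mathcal S}\mathbb E_M\psi+\sup_{M\in\Theta,\ \operatorname{dist}(M,\mathcal S)\ge\rho}\mathbb E_M(1-\psi)\Big\},$$

and $\rho^*=\inf\{\rho:\mathcal R(\rho)\le1/3\}$. Restricting to $\Theta$ strengthens the lower bounds. The test in Section 4 does not need Assumption 2.

## 3. Two-sample test

Section 3.1 constructs the difficult pairs. Section 3.2 applies them to the commutator-based test, and Section 3.3 to arbitrary tests.

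### 3.1. Commutators and distances

Fix integers $L,r\ge1$, put $N=L(L+1)/2$, and let $d\ge(N+1)r$. Let $\mathcal P\cong\mathbb R^{Nr}$ be the space of polynomials in $x,y$ of degree less than $L$ with coefficients in $\mathbb R^r$. Its norm is the Euclidean norm of the coefficients. In multiplication by $x$ or $y$, terms of degree $L$ are discarded.

Write $\mathbb R^d=\mathcal P\oplus\mathbb R^r\oplus\mathbb R^{d-(N+1)r}$. For an $r\times r$ matrix $T$, define the pair $G(T)$ by

$$\begin{aligned}G_1(T)(f,g,h)&=(xf,\ Tg,\ 0),\\ G_2(T)(f,g,h)&=\Big(yf+\sum_{a=0}^{L-1}x^aT^{L-a}g,\ 0,\ 0\Big).\end{aligned}\tag{3.1}$$

The sum telescopes in the commutator, so that

$$[G_1(T),G_2(T)]\,(f,g,h)=(-T^{L+1}g,\ 0,\ 0).\tag{3.2}$$

Both matrices have real eigenvalues if $T$ does, and both have norm less than $2$ if $\|T\|\le1/2$. The commutator is of order $L+1$ in $T$, but the distance to the commuting pairs is of first order.

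**Theorem 3.1.** *Suppose $\|T\|\le t$, where $0<t\le1/2$, and $\|T^{L+1}u\|=t^{L+1}\|u\|$ for all $u$ in a $k$-dimensional subspace $E\subset\mathbb C^r$. Then*

$$\operatorname{dist}(G(T),\mathcal C)\ge\frac{t\sqrt k}{70L^3}.$$

The proof exhibits a linear system, depending affinely on the pair, that has a $d$-dimensional space of solutions whenever the pair commutes. At $G(T)$, even its approximate solutions are limited to $d-k$ dimensions.

For $d\ge2$, let $m_d$ be the largest integer $m$ with $m(m-1)/2<d$. Then $m_4=m_5=3$ and $m_d>\sqrt{2d}-1/2$.

**Corollary 3.1.**

*(i) If $\operatorname{dist}(M,\mathcal C)\le C_d\|[M_1,M_2]\|_F^\gamma$ holds for all pairs of real $d\times d$ contractions, then $\gamma\le1/m_d$.*

*(ii) For every $0<\delta\le1/2$, there are a dimension $d$ and real $d\times d$ contractions $M_1,M_2$ with*

$$\|[M_1,M_2]\|_F\le\delta,\qquad d^{-1/2}\operatorname{dist}(M,\mathcal C)\ge\frac{c}{\log^4(1/\delta)}.$$

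Part (ii) does not decide Rosenthal's qualitative question. It shows that a dimension-free estimate for general matrices can be at best polylogarithmic.

### 3.2. Commutator-based test

Let $\Lambda_A$ be the matrix of the map $(X_1,X_2)\mapsto[A_1,X_2]+[X_1,A_2]$. Put $\widehat\Sigma=\Lambda_A\Lambda_A'$ and $\eta=\operatorname{vec}[A_1,A_2]$. Under Assumption 1, the statistic of Xu et al. is

$$\Gamma(\varepsilon)=n\,\eta'\,\widehat\Sigma^+(\varepsilon)\,\eta,$$

where $\widehat\Sigma^+(\varepsilon)$ inverts the eigenvalues above $\varepsilon$ and sets the others to zero. It is compared with the upper $\alpha$ quantile of a chi-squared law, with one degree of freedom for each retained eigenvalue.

**Proposition 3.1.** *Suppose Assumption 1 holds with $p=2$ and fixed $d\ge4$. Let $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. There are pairs $M^{(n)}\in\Theta$ with*

$$\operatorname{dist}(M^{(n)},\mathcal C)\ge c_d\,n^{-1/m_d}$$

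*for large $n$, along which the rejection probability of the test based on $\Gamma(\varepsilon_n)$ tends to $\alpha$.*

This covers their default $\varepsilon_n=n^{-1/3}$. It does not conflict with their limit theorem, which concerns a fixed null pair. In contrast, the test of Section 4 is consistent for fixed $d$ whenever $\sqrt n\operatorname{dist}(M^{(n)},\mathcal S)\to\infty$.

### 3.3. Lower bound for all tests

In high dimensions, the same pairs defeat every test.

**Theorem 3.2.** *Suppose Assumption 1 holds with $p\ge2$ and $n\ge d\ge d_0$. Put $\rho=d/\{\sqrt n(\log d)^6\}$. There are priors on $\Theta\cap\mathcal S$ and on $\{M\in\Theta:\operatorname{dist}(M,\mathcal C)\ge\rho\}$ under which the laws of the observations are within $1/d$ in total variation. In particular,*

$$\mathcal R(\rho)\ge1-1/d.$$

The priors use $L+1=2\ell$, with $\ell$ of order $\log d$. The matrix $T$ is a randomly rotated direct sum of a zero block and many copies of

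$$T_0=t(J_{2\ell}\oplus J_{2\ell})\qquad\text{or}\qquad T_1=t(J_\ell\oplus J_{3\ell}).\tag{3.3}$$

The first choice gives a commuting pair by (3.2), and the second gives a distant pair by Theorem 3.1. Yet $T_0$ and $T_1$ agree on every orthogonally invariant polynomial of degree at most $2\ell$. We show that replacing one copy of $T_0$ by $T_1$ therefore changes the law of the data by an amount exponentially small in $\ell$.

**Remark 3.1.** The alternatives are far from $\mathcal C$, so the bound persists if $H_0$ allows complex eigenvectors or only asks that the matrices commute. It also holds for any known error covariances $\Sigma_i\succeq I$, since such data can be simulated by adding noise.

## 4. Multi-sample test

For the upper bound we use the likelihood ratio statistic

$$\Gamma^*=n\operatorname{dist}^2(A,\mathcal S),$$

and reject when it exceeds the upper $\alpha$ quantile of $\chi^2(pd^2)$.

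**Theorem 4.1.** *Suppose Assumption 1 holds and $0<\alpha<1$. The test has level at most $\alpha$ for all $n$, $d$ and $p$. If $2\le p\le d$, its power is at least $1-\alpha$ whenever*

$$\operatorname{dist}(M,\mathcal S)\ge C_\alpha\,d\sqrt{\min(p,\log d)/n}.$$

Theorem 3.2 and Theorem 4.1 with $\alpha=1/6$ give (1.2). Thus two matrices already carry the full difficulty of the problem, up to logarithms, throughout the range $p\le d$.

## 5. Comparison with symmetric matrices

Asymmetry is essential for Theorem 3.2. Bansil and Kachkovskiy (2026, Theorem 1.1) prove that Hermitian contractions satisfy

$$d^{-1}\operatorname{dist}^2(M,\mathcal C)\le C\big(d^{-1}\|[M_1,M_2]\|_F^2\big)^{1/3}.\tag{5.1}$$

Sample splitting turns this into a test.

**Proposition 5.1.** *Suppose Assumptions 1 and 2 hold, $p=2$, $n\ge d$, and $M_1,M_2$ are symmetric. There is a test whose two error probabilities sum to at most $1/3$ when the alternative is $\operatorname{dist}(M,\mathcal C)\ge C\sqrt d\,n^{-1/6}$.*

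We do not claim that this rate is sharp. It suffices to separate the two problems: at $n=d$ it is of order $d^{1/3}$, whereas asymmetric matrices require at least $d^{1/2}/(\log d)^6$.

## 6. Application to VAR models

In place of Assumption 1, suppose we observe

$$y_{i,\tau}=M_iy_{i,\tau-1}+e_{i,\tau},\qquad i=1,2,\quad\tau=1,\dots,n,\tag{6.1}$$

with $y_{i,0}=0$ and independent $\mathcal N(0,I_d)$ innovations. Define $\mathcal R$ and $\rho^*$ as before.

**Theorem 6.1.** *In model (6.1), for $d\ge d_0$ and $n\ge10d$,*

$$\frac{d}{\sqrt n\,(\log d)^7}\le\rho^*\le C\frac d{\sqrt n}.$$

*At the separation on the left, $\mathcal R\ge1-1/d$.*

The upper bound uses only the accuracy of least squares. In the worst case, checking that two systems can be decoupled together takes nearly as much data as learning both systems.

## 7. Conclusions

The minimax separation for simultaneous diagonalizability of asymmetric matrices is $d^{1+o(1)}/\sqrt n$, both for noisy matrices and for VAR models. The obstruction comes from the geometry of the null hypothesis and is present when the error covariance is known.

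Several questions remain. We have not determined the logarithmic factors, and the lower bounds describe asymptotic orders rather than practical sample sizes. We do not give a polynomial-time algorithm for $\Gamma^*$. Finally, the difficult matrices have ill-conditioned eigenvectors, which Assumption 2 permits. It would be useful to know how the rate improves under a bound on their condition number.

## Appendix A. Proofs

**Proof of Theorem 3.1.** We work over $\mathbb C$. Consider arrays $w=(w_{ij})$ of vectors in $\mathbb C^d$, indexed by $i,j\ge0$ with $i+j\le L+1$. For a pair $K$, define

$$\mathcal D_Kw=\big(K_1w_{ij}-tw_{i+1,j},\ K_2w_{ij}-tw_{i,j+1}\big)_{i+j\le L}.$$

Write $w_{ij}=(f_{ij},g_{ij},h_{ij})$. Let $f_{ij}^{ab}$ be the coefficient of $x^ay^b$ in $f_{ij}$, with value zero if $a=-1$ or $b=-1$. We call the blocks of $\mathcal D_{G(T)}w$ *residuals*. For $i+j\le L$ and $a+b\le L-1$, they are

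$$f_{ij}^{a-1,b}-tf_{i+1,j}^{ab},\tag{A.1}$$

$$f_{ij}^{a,b-1}-tf_{i,j+1}^{ab}+\mathbb I(b=0)\,T^{L-a}g_{ij},\tag{A.2}$$

$$Tg_{ij}-tg_{i+1,j},\qquad-tg_{i,j+1},\qquad-th_{i+1,j},\qquad-th_{i,j+1}.\tag{A.3}$$

Put $R=\|\mathcal D_{G(T)}w\|$. The norms of any $m$ distinct residuals sum to at most $\sqrt m\,R$.

Let $\mathcal F$ be the space of arrays with

$$g_{00}\in E,\qquad h_{00}=0,\qquad f_{i0}^{ab}=0\ \text{ whenever }a+b=L-1\text{ and }i\le a.\tag{A.4}$$

The last condition sets $N$ vectors in $\mathbb C^r$ to zero, so $\mathcal F$ has codimension $d-k$. The first two steps show that

$$\|w\|\le40L^2R/t\qquad\text{for all }w\in\mathcal F.\tag{A.5}$$

*Step 1: the components $g$ and $h$.* Put $u_b=f_{L-b,\,b+1}^{L-1-b,\,b}$ for $0\le b\le L-1$.

- By (A.2) at $(i,j)=(L,0)$, the vector $Tg_{L0}-tu_0$ is a residual.
- For $b\le L-2$, let $v_b=f_{L-1-b,\,b+1}^{L-2-b,\,b}$. Then $v_b-tu_b$ is a residual of type (A.1), and $v_b-tu_{b+1}$ is one of type (A.2).
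- By (A.1) at $(i,j)=(0,L)$, the vector $-tu_{L-1}$ is a residual.

Hence $Tg_{L0}$ is a signed sum of $2L$ distinct residuals. Since $\|T/t\|\le1$, we also have

$$t\,\|g_{i0}-(T/t)^ig_{00}\|\le\sum_{m<i}\|Tg_{m0}-tg_{m+1,0}\|.\tag{A.6}$$

Combining these facts with $g_{00}\in E$ gives

$$t\|g_{00}\|=\|T(T/t)^Lg_{00}\|\le\sqrt{3L}\,R.$$

By (A.6), $t\|g_{i0}\|\le(\sqrt{3L}+\sqrt{2L})R$ for each of the $L+2\le3L$ values of $i$. For $j\ge1$, the vectors $-tg_{ij}$ are distinct residuals. Therefore $t^2\|g\|^2\le31L^2R^2$, and $\|g\|\le6LR/t$. Also, (A.3) and $h_{00}=0$ give $\|h\|\le R/t$.

*Step 2: the component $f$.* Delete the term containing $g$ from (A.2). In this step, "residual" refers to (A.1) and this modified (A.2). Since $\sum_{m\ge1}t^{2m}\le4t^2/3$, their total norm satisfies

$$\widetilde R\le R+\tfrac2{\sqrt3}\,t\|g\|\le8LR.$$

Group the unknowns $f_{ij}^{ab}$ into classes according to $(u,v)=(i-a,j-b)$. Each residual involves only one class. Fix a non-empty class, let $R_{uv}$ be the total norm of its residuals, and write $F^{ab}=f_{a+u,b+v}^{ab}$. The indices fill the triangle

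$$a\ge\max(0,-u),\qquad b\ge\max(0,-v),\qquad a+b\le m:=\min(L-1,\ L+1-u-v).$$

Call $a+b=m$ the top row. It has at most $L$ entries. Below it, both $F^{ab}-tF^{a+1,b}$ and $F^{ab}-tF^{a,b+1}$ are residuals. Thus $t$ times the difference of adjacent top entries is a difference of two residuals.

One top entry is controlled directly. If $u\ge1$, then $-tF^{0m}$ is a residual. If $v\ge1$, then $-tF^{m0}$ is a residual. If $u,v\le0$, then $m=L-1$, and the top entry with $b=-v$ vanishes by (A.4).

Every top entry therefore has norm at most $\sqrt{2L}\,R_{uv}/t$. The entries below the top row have total norm at most $t\|F\|+R_{uv}$. Hence

$$\|F\|\le\sqrt2\,LR_{uv}/t+t\|F\|+R_{uv},$$

and $t\le1/2$ gives $\|F\|\le4LR_{uv}/t$. Summing squares over the classes yields $\|f\|\le4L\widetilde R/t\le32L^2R/t$. Together with Step 1, this proves (A.5).

*Step 3: comparison with a commuting pair.* Let $K\in\mathcal C$. For every $\xi\in\mathbb C^d$, the array $w_{ij}=t^{-i-j}K_1^iK_2^j\xi$ lies in the kernel of $\mathcal D_K$. This kernel has dimension at least $d$, so its intersection with $\mathcal F$ contains $k$ orthonormal arrays. Applying (A.5) to them gives

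$$k\Big(\frac t{40L^2}\Big)^2\le\|\mathcal D_{G(T)}-\mathcal D_K\|_F^2=\binom{L+2}2\|G(T)-K\|_F^2\le3L^2\|G(T)-K\|_F^2.$$

The theorem follows since $40\sqrt3<70$. ∎

**Proof of Corollary 3.1.** Take $r=k=1$ and $T=t$. The commutator has Frobenius norm $t^{L+1}$, and the distance is at least $t/(70L^3)$. For (i), use $G(t)/2$ with $L=m_d-1$ and let $t\to0$. For (ii), use $G(1/2)/2$ with $L=\lceil\log_2(1/\delta)\rceil$ and $d=N+1\le2L^2$. ∎

A real matrix with real eigenvalues is a limit of matrices with distinct non-zero real eigenvalues, as one sees by perturbing the diagonal of its Schur form. We use this fact below.

**Proof of Proposition 3.1.** Take $r=1$ and $L=m_d-1\ge2$. Let $s_j(t)$, $1\le j\le d^2$, be the singular values of $\Lambda_{G(t)/4}$. They are continuous and semialgebraic. Hence, as $t\downarrow0$, each either vanishes identically or satisfies $s_j(t)\sim c_jt^{e_j}$ with $c_j>0$ and $e_j\ge0$. Some $e_j$ is zero, since $G_1(0)$ is not scalar.

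Choose $\beta>1$ with $\beta^{e_j}>4$ whenever $e_j>0$. Consider the values $t=\beta^{-h}n^{-1/m_d}$, $h=0,\dots,d^2$. For large $n$, each $s_j(t)$ lies in $[\sqrt{\varepsilon_n}/2,\,2\sqrt{\varepsilon_n}]$ for at most one of them. Thus at one value $t_n$, no singular value lies in this interval.

Choose $M^{(n)}\in\Theta$ within $1/n$ of $G(t_n)/4$. Theorem 3.1 gives the stated distance, and (3.2) gives $[M_1^{(n)},M_2^{(n)}]=O(1/n)$.

Let $\widehat\Pi$ and $\Pi_n$ project onto the right singular vectors of $\Lambda_A$ and $\Lambda_{G(t_n)/4}$, respectively, whose singular values exceed $\sqrt{\varepsilon_n}$. The two matrices differ by $O_P(n^{-1/2})=o_P(\sqrt{\varepsilon_n})$, which is negligible relative to the gap. Weyl's inequality and the $\sin\theta$ theorem (Wedin, 1972) give $\widehat\Pi-\Pi_n=o_P(1)$. In particular, the ranks agree with probability tending to one. Moreover,

$$\sqrt n\,\eta=\Lambda_A\operatorname{vec}Z+\sqrt n\operatorname{vec}[M_1^{(n)},M_2^{(n)}]-n^{-1/2}\operatorname{vec}[Z_1,Z_2].$$

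Consequently,

$$\Gamma(\varepsilon_n)^{1/2}=\|\widehat\Pi\operatorname{vec}Z\|+O_P\big((n\varepsilon_n)^{-1/2}\big)=\|\Pi_n\operatorname{vec}Z\|+o_P(1).$$

The variable $\|\Pi_n\operatorname{vec}Z\|^2$ is chi-squared with $\operatorname{rk}\Pi_n\in\{1,\dots,d^2\}$ degrees of freedom. The claim follows. ∎

Before proving Theorem 3.2, we need a real version of the approximation theorem of Motzkin and Taussky (1955). The proof adapts the classical induction.

**Lemma A.1.** *A commuting pair of real matrices with real eigenvalues lies in the closure of $\mathcal S$.*

**Proof.** We use induction on $d$. If either matrix has two distinct eigenvalues, split the pair along its generalized eigenspaces. Otherwise, subtract scalars and assume that $M_1$ and $M_2$ are nilpotent.

If $\dim\ker M_1=1$, then $M_2=P(M_1)$ for a real polynomial $P$. Approximate the pair by $(X,P(X))$, where $X$ has distinct real eigenvalues.

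If $\dim\ker M_1\ge2$, let $j\ge0$ be maximal with $M_1^j\ne0$. The range of $M_1^j$ is invariant under $M_2$, so it contains a non-zero $u=M_1^jw$ with $M_2u=0$. The Jordan chain $w,M_1w,\dots,u$ has maximal length, so its span has an $M_1$-invariant complement. The corresponding projection $Q$ onto this span commutes with $M_1$ and maps $\ker M_1$ onto $\mathbb Ru$.

The matrix $M_2+\epsilon Q$ commutes with the nilpotent $M_1$. Hence each of its eigenvalues has an eigenvector in the complexification of $\ker M_1$. It maps $u$ to $\epsilon u$ and is nilpotent on the non-zero quotient $\ker M_1/\mathbb Ru$. Its spectrum is therefore $\{0,\epsilon\}$. The first case applies to $(M_1,M_2+\epsilon Q)$, and we let $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** *Step 1: the priors.* Put

$$\ell=\lceil2\log d\rceil,\quad L=2\ell-1,\quad r=\Big\lfloor\frac d{N+1}\Big\rfloor,\quad B=\Big\lfloor\frac r{8\ell}\Big\rfloor,\quad t^2=\frac r{256\,\ell n}.$$

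For $d\ge d_0$, we have $r\ge cd/\ell^2$ and $B\ell\ge r/16$. Since $n\ge d$, we have $t\le1/16$.

For $0\le j\le B$, let $T^{(j)}$ be the $r\times r$ direct sum of $j$ copies of $T_1$, then $B-j$ copies of $T_0$, and a zero block. Let $O$ be Haar distributed on the orthogonal group $O(r)$. Denote by $P_j$ the law of the data when

$$(M_1,M_2)=G(OT^{(j)}O')/4,\qquad M_3=\dots=M_p=0.$$

This tuple is obtained from a fixed tuple by conjugation with the orthogonal map that applies $O$ to $g$ and to every coefficient of $f$.

For $j=0$, the pair commutes by (3.2) and is nilpotent. For $j=B$, Theorem 3.1 applies with $k=B\ell$, because $J_{3\ell}^{2\ell}$ is isometric on a subspace of dimension $\ell$. The distance to $\mathcal C$ is then at least

$$\frac{t\sqrt{B\ell}}{280L^3}\ge\frac{c\,r}{\sqrt n\,\ell^{7/2}}\ge\frac{c'\,d}{\sqrt n\,\ell^{11/2}}\ge2\rho\tag{A.7}$$

for $d\ge d_0$.

*Step 2: replacing one block.* The matrices $T^{(j)}$ and $T^{(j+1)}$ differ in one block. Reveal the columns of $O$ that belong to the other $B-1$ non-zero blocks. This can only increase the total variation distance. Their orthogonal complement $H\subset\mathbb R^r$ has dimension

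$$s=r-4\ell(B-1)\ge r/2+4\ell.$$

Conditionally, the columns belonging to the block that changes form a uniformly distributed orthonormal $4\ell$-frame $U$ in $H\cong\mathbb R^s$.

Let $\mathcal H\subset\mathbb R^d$ consist of the triples $(f,g,0)$ for which $g$ and all coefficients of $f$ lie in $H$. The pair preserves $\mathcal H$ and $\mathcal H^\perp$. On $\mathcal H^\perp$, it is determined by the revealed columns and is the same under $P_j$ and $P_{j+1}$. On $\mathcal H$, it equals $G(S)/4$, with $r$ replaced by $s$ and with $S=UT_0U'$ or $S=UT_1U'$.

It thus suffices to consider the compressions of $A_1,A_2$ to $\mathcal H$. The remaining data are independent of them and have the same law in both cases. Let $\mathcal L_S$ be the likelihood ratio of these compressions with respect to $S=0$. The Gaussian shift formula gives $\mathbb E_0\mathcal L_S\mathcal L_{\tilde S}=\exp\Psi(S,\tilde S)$, where

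$$\Psi(S,\tilde S)=\frac n{16}\Big\{\operatorname{tr}(S'\tilde S)+\sum_{m=1}^L\operatorname{tr}\big((S^m)'\tilde S^m\big)\Big\}.$$

This polynomial is invariant under simultaneous orthogonal conjugation. Take $S=zUT_\iota U'$ and $\tilde S=\tilde UT_\kappa\tilde U'$, where $\iota,\kappa\in\{0,1\}$ and $|z|\le9$. With $W=U'\tilde U$,

$$\big|\operatorname{tr}\big((S^m)'\tilde S^m\big)\big|=|z|^m\big|\operatorname{tr}\big((T_\iota^m)'WT_\kappa^mW'\big)\big|\le(9t^2)^m\|W\|_F^2.$$

Since $9t^2\le1/2$, it follows that

$$|\Psi(S,\tilde S)|\le2nt^2\|W\|_F^2\le\frac s{64\ell}\|W\|_F^2.$$

Theorem B.1 now gives $\mathrm{TV}(P_j,P_{j+1})\le e^{-3\ell/2}\le d^{-3}$. Summing over $j$ yields $\mathrm{TV}(P_0,P_B)\le d^{-2}$.

*Step 3: distinct eigenvalues.* By Lemma A.1, the fixed null tuple is a limit of tuples in $\mathcal S$. Perturbing their diagonal factors shows that it is a limit of tuples in $\Theta\cap\mathcal S$. The fixed alternative tuple is a limit of tuples in $\Theta$.

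Replace both by close approximations and apply the same random conjugation. The sets $\Theta$, $\mathcal S$, $\mathcal C$ and the noise law are invariant under orthogonal conjugation, and the law of the data is continuous in $M$ in total variation. For sufficiently close approximations, the distance remains at least $\rho$ and the total variation is at most $1/d$. The two average error probabilities of any test then sum to at least $1-1/d$. ∎

**Proof of Theorem 4.1.** Under $H_0$, we have $\Gamma^*\le\|Z\|_F^2\sim\chi^2(pd^2)$, which gives the level. Now let $\rho=\operatorname{dist}(M,\mathcal S)>0$ and

$$\Omega=\sup_{K\in\mathcal S}\frac{|\langle Z,M-K\rangle|}{\|M-K\|_F}.$$

We claim that, with probability at least $1-\alpha/2$,

$$\Omega\le C_\alpha\,d\sqrt{\min(p,\log d)}.\tag{A.8}$$

The bound with $p$ follows from $\Omega\le\|Z\|_F$. For the other we use Warren's bound: $m\ge a$ real polynomials of degree at most $\Delta$ in $a$ variables realize at most $(8e\Delta m/a)^a$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Alon, 1995).

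Write $K_i=VD_iV^{-1}$ and $\nu=pd^2$. The $\nu$ coordinates of $u=\det(V)(M-K)$ are polynomials of degree at most $d+1$ in $d^2+pd\le2d^2$ variables. Consider all polynomials

$$u_i-(h/\nu)u_j,\qquad1\le i,j\le\nu,\quad h=-\nu,\dots,\nu.$$

Their signs determine a coordinate of largest modulus and its sign. They then determine every coordinate of $u/\|u\|_\infty$ within $1/\nu$, and hence $u/\|u\|$ within Euclidean distance $\nu^{-1/2}$. These unit vectors therefore have a $\nu^{-1/2}$-net of size $\exp(Cd^2\log d)$. Passing to the net changes $\Omega$ by at most $\nu^{-1/2}\|Z\|_F$, and a Gaussian union bound proves (A.8).

If $\sqrt n\rho\ge4\Omega$, expanding the square gives

$$\Gamma^*\ge\|Z\|_F^2+\inf_{x\ge\sqrt n\rho}(x^2-2\Omega x)\ge\|Z\|_F^2+n\rho^2/2.$$

By Chebyshev's inequality, with probability at least $1-\alpha/2$ the critical value exceeds $\|Z\|_F^2$ by at most $C_\alpha\sqrt p\,d\le C_\alpha d^2$. A sufficiently large constant in the theorem thus ensures rejection with probability at least $1-\alpha$. ∎

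**Proof of Proposition 5.1.** Let $Z^\circ$ be an independent copy of $Z$, and put $A^\pm=A\pm n^{-1/2}Z^\circ$. The matrices $\eta^\pm=[A_1^\pm,A_2^\pm]$ are independent with mean $\mu=[M_1,M_2]$. For $\|X\|_F=1$,

$$\operatorname{Var}\langle X,\eta^\pm\rangle\le4/n+16d/n^2\le20/n.$$

Hence $\langle\eta^+,\eta^-\rangle$ has mean $\|\mu\|_F^2$ and variance at most $40\|\mu\|_F^2/n+400d^2/n^2$. By Chebyshev's inequality, it separates $\mu=0$ from $\|\mu\|_F^2\ge Cd/n$ with both errors at most $1/6$. Now apply (5.1). ∎

**Proof of Theorem 6.1.** *Lower bound.* Repeat the proof of Theorem 3.2 with

$$t^2=\frac r{10^5\,\ell n(N+1)}.$$

The distance in (A.7) becomes $cd/(\sqrt n\,\ell^{13/2})$, which exceeds twice the claimed separation for large $d$. Step 3 is unchanged. In Step 2, the projections of the series on $\mathcal H$ and $\mathcal H^\perp$ are conditionally independent VAR processes. Only the conditions of Theorem B.1 need to be checked again.

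Stack the two series on $\mathcal H$ into $y\in\mathbb R^\nu\otimes\mathbb R^s$, where $\nu=2n(N+1)$. Then $\Phi(S)y$ is standard normal for

$$\Phi(S)=\operatorname{blkdiag}\big(I-J_n\otimes G_1(S)/4,\ I-J_n\otimes G_2(S)/4\big).$$

The vector $\Phi(0)y$ has covariance $I+\Xi(S)$, where

$$\Xi(S)=\Phi(0)\Phi(S)^{-1}\big(\Phi(0)\Phi(S)^{-1}\big)'-I.$$

Since $J_n$ is nilpotent, $\Xi$ is a polynomial in the entries of $S$. For complex $S$ with $\|S\|\le1/2$, we have $\|\Phi(S)^{-1}\|\le2$ and $\|\Phi(S)-\Phi(0)\|\le\|S\|/2$. Thus $\|\Xi(S)\|\le3\|S\|$.

Gaussian integration gives $\mathbb E_0\mathcal L_S\mathcal L_{\tilde S}=\det(I-\Xi(S)\Xi(\tilde S))^{-1/2}$. We may therefore take

$$\Psi(S,\tilde S)=\sum_{m\ge1}\frac1{2m}\operatorname{tr}\big\{(\Xi(S)\Xi(\tilde S))^m\big\}.$$

This function is holomorphic for $\|S\|,\|\tilde S\|<10t$ and invariant under simultaneous orthogonal conjugation.

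Let $S=zUT_\iota U'$ and $\tilde S=\tilde UT_\kappa\tilde U'$ with $|z|\le9$. Both $\Phi(S)$ and $\Phi(0)$ preserve the range of $I_\nu\otimes U$ and its orthogonal complement, and they agree on the complement. Hence

$$\Xi(S)=(I_\nu\otimes U)\,\Xi(zT_\iota)\,(I_\nu\otimes U)',$$

and similarly for $\tilde S$. Put $W=U'\tilde U$ and $\mathbf W=I_\nu\otimes W$. Since $\|\mathbf W\|\le1$, the $m$th trace satisfies

$$\big|\operatorname{tr}\big\{(\Xi(zT_\iota)\,\mathbf W\,\Xi(T_\kappa)\,\mathbf W')^m\big\}\big|\le(81t^2)^m\,\nu\|W\|_F^2.$$

It follows that $|\Psi(S,\tilde S)|\le81t^2\nu\|W\|_F^2\le s\|W\|_F^2/(64\ell)$, as required.

*Upper bound.* Fix one series, drop the index $i$, and put $Y=(y_1,\dots,y_{n-1})$. The least squares estimator satisfies

$$\widehat M-M=\Big(\sum_\tau e_\tau y_{\tau-1}'\Big)(YY')^{-1},\qquad\mathbb E\Big\|\sum_\tau e_\tau y_{\tau-1}'\Big\|_F^2\le\tfrac43nd^2.$$

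Since $\|I-J_{n-1}\otimes M\|\le3/2$, the covariance of $\operatorname{vec}Y$ dominates $\frac49I$. In law, $Y=\frac23X+Y^\circ$, with $X$ standard Gaussian and independent of $Y^\circ$. Given $Y^\circ$, choose an orthogonal projection $\Pi$ of rank $n-1-d$ with $Y^\circ\Pi=0$. Then $YY'\succeq\frac49X\Pi X'$.

For $m\ge d$, the smallest singular value of a standard Gaussian $d\times m$ matrix is at least $\sqrt m-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $YY'\succeq cnI$ with probability at least $1-e^{-cn}$. By Markov's inequality, the pair of estimators is within $Cd/\sqrt n$ of the true pair with probability at least $5/6$.

Reject when its distance to $\mathcal S$ exceeds $Cd/\sqrt n$. At separation $3Cd/\sqrt n$, both errors are at most $1/6$. ∎

## Appendix B. A generic bound for mixtures

This section proves the bound used for Theorems 3.2 and 6.1. Let $q=4\ell<s$, and let $T_0,T_1$ be as in (3.3). Let $U,\tilde U$ be independent and uniformly distributed $s\times q$ matrices with orthonormal columns. Put $S_\iota=UT_\iota U'$, $\tilde S_\kappa=\tilde UT_\kappa\tilde U'$ and $W=U'\tilde U$.

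Consider probability densities $\mathcal L_S$ with respect to a probability measure $Q$, indexed measurably by real $s\times s$ matrices with $\|S\|\le t$.

**Theorem B.1.** *Suppose $\mathbb E_Q\mathcal L_S\mathcal L_{\tilde S}=\exp\Psi(S,\tilde S)$, where*

*(a) $\Psi$ is holomorphic on the complex domain $\|S\|,\|\tilde S\|<10t$ and invariant under simultaneous conjugation by $O(s)$;*

*(b) $|\Psi(zS_\iota,\tilde S_\kappa)|\le s\|W\|_F^2/(64\ell)$ for all $|z|\le9$ and $\iota,\kappa\in\{0,1\}$.*

*Then the mixtures with densities $\mathbb E_U\mathcal L_{S_0}$ and $\mathbb E_U\mathcal L_{S_1}$ are within $e^{-3\ell/2}$ in total variation.*

**Proof.** The function

$$F(z)=\sum_{\iota,\kappa\in\{0,1\}}(-1)^{\iota+\kappa}\,\mathbb E\exp\Psi(zS_\iota,\tilde S_\kappa)$$

is holomorphic for $|z|<10$. Its value $F(1)$ is the squared $L^2(Q)$ distance between the two mixture densities. We show that $F$ has a zero of high order at the origin and is not too large on $|z|\le9$.

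*The zero at the origin.* The function $\phi_\kappa(S)=\mathbb E\exp\Psi(S,\tilde S_\kappa)$ is invariant under orthogonal conjugation, and so is each of its homogeneous Taylor terms. An invariant polynomial of degree $m$ in $S$ is a polynomial in the traces of words of length at most $m$ in $S$ and $S'$ (Procesi, 1976).

A word in $J_h$ and $J_h'$ describes a walk with steps $\pm1$. Its trace is zero unless the walk is closed. For a closed walk, the trace counts the starting points from which the walk stays in $\{1,\dots,h\}$. If the length is $m\le2\ell$, the difference $\omega$ between the highest and lowest positions is at most $\ell$. For $h\ge\ell$ the count is then $h-\omega$.

The trace of such a word is therefore $t^m(4\ell-2\omega)$ for both $T_0$ and $T_1$. Hence $\phi_\kappa(zS_0)-\phi_\kappa(zS_1)=O(z^{2\ell+1})$, and $F(z)=O(z^{2\ell+1})$.

*The bound on the disk.* Let $X$ be a standard Gaussian $s\times q$ matrix. In its polar decomposition $X=UP$, the frame $U$ is uniform and independent of $P=(X'X)^{1/2}$. By invariance, $\mathbb EP=\gamma I_q$ for some $\gamma>0$. We have $\mathbb E\operatorname{tr}P^2=sq$ and $\mathbb E\operatorname{tr}P^4=sq(s+q+1)$, so Hölder's inequality gives

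$$\gamma^2\ge\frac{s^2}{s+q+1}\ge\frac s2.$$

The matrix $W$ has the law of the top $q\times q$ block of $U=\gamma^{-1}\mathbb E(X\mid U)$. With $\lambda=s/(64\ell)$, Jensen's inequality yields

$$\mathbb Ee^{\lambda\|W\|_F^2}\le\mathbb Ee^{(2\lambda/s)\chi^2(q^2)}=(1-4\lambda/s)^{-q^2/2}\le e^{4\lambda q^2/s}=e^\ell.$$

By (b), $|F(z)|\le4e^\ell$ for $|z|\le9$.

The Schwarz lemma now gives $F(1)\le4e^\ell\,9^{-2\ell}\le4e^{-3\ell}$. The total variation distance is at most $\frac12F(1)^{1/2}\le e^{-3\ell/2}$. ∎
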